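# A Universal Pump for the Simulated Bifurcation Algorithm of the Ising Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** The simulated bifurcation algorithm searches for a minimizer of an Ising model by following a Hamiltonian system driven by one scalar function of time, the pump. When the pump is large, the global minimum points of the potential encode the minimizers, but an orbit can be captured at any of the $2^n$ local minimum points. We ask whether the pump alone can force capture at the right ones. We construct one smooth pump, asymptotic to the linear one and equal to it outside a set of times of density zero, under which almost every orbit is captured at a minimizer, for every number of spins and every real coupling matrix. Another pump with the same asymptotics leads almost every orbit to a maximizer. More generally, on connected instances with rational couplings, symmetry is the only restriction on the sets of outputs that a pump can select. For the gradient model of the coherent Ising machine, in contrast, we give a $6$-spin instance and an open cone of initial values on which every pump fails.

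## 1 Introduction and main results

The Ising model originates in statistical physics and is now a standard form for hard problems of combinatorial optimization, such as max-cut. By a *coupling matrix* we mean a real symmetric $n\times n$ matrix $S$ with zero diagonal. The Ising problem is

$$\min_{v\in\{-1,1\}^n}\ E(v):=-\tfrac12 v^TSv. \tag{1.1}$$

Several algorithms replace the spins by real variables and read off their signs. The coherent Ising machine (CIM) of [19] uses a gradient flow. The simulated bifurcation (SB) algorithm of Goto, Tatsumura and Dixon [8] uses a Hamiltonian flow. In the normalization of Liu, Wang, Xiao and Yu [14] it reads

$$\ddot x=(\alpha^2(t)-\beta)x-x^3+Sx,\qquad x\in\mathbf R^n,\quad t\ge0. \tag{1.2}$$

Here $\beta>0$ is fixed, and functions of one variable act on vectors coordinatewise. We call the smooth non-negative function $\alpha^2$ the *pump*. The customary choice is linear in $t$.

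It is proved in [14] that for large $\alpha$ the potential of (1.2) has $2^n$ local minimum points, and that the signs of the global ones solve (1.1). Borrowing the notions of transit and capture from celestial mechanics, that paper also gives a condition under which $\operatorname{sgn}x(t)$ stops changing. It ends by observing that capture can occur at the wrong local minimum points too. Liu and Xiao [15] extended the static correspondence to external fields, and gave a freezing criterion for the ballistic variant of SB. For random couplings, the choice of schedule in analog Ising solvers has been studied by methods of statistical physics [20, 21].

None of these results says that an orbit reaches a minimizer. Convergence theorems of that kind are known for simulated annealing [7] and quantum annealing [11, 18], where thermal or quantum fluctuations carry the system out of a wrong well. System (1.2) has no fluctuations, and all its spins receive the same pump. This leads to the following question.

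*Can the pump be chosen, without knowledge of $S$, so that capture takes place only at the global minimum points?*

Suppose that $\alpha(t)\to\infty$. We say that an orbit is *captured at* $v\in\{-1,1\}^n$ if $x(t)/\alpha(t)\to v$. Then $\operatorname{sgn}x(t)=v$ for all large $t$. Let $\mathcal B(S,v)\subset\mathbf R^{2n}$ be the set of initial values $(x(0),\dot x(0))$ of such orbits. "Almost every orbit" refers to Lebesgue measure on initial values.

For the linear pump $\alpha^2=ct$, every $\mathcal B(S,v)$ has infinite measure, however small $c>0$ is (see Lemma 2.1). We allow only perturbations of this pump that satisfy

$$\lim_{t\to\infty}\frac{\alpha^2(t)}{ct}=1,\qquad \operatorname{meas}\{s\le t:\alpha^2(s)\ne cs\}=O(t^{2/3}). \tag{1.3}$$

**Theorem 1.1.** *Let $\beta,c>0$. There is a pump satisfying (1.3) such that, for every $n$ and every $n\times n$ coupling matrix $S$, almost every orbit of (1.2) is captured at a minimizer of $E$. The same statement holds with "maximizer" in place of "minimizer".*

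The two pumps have ratio tending to $1$. So the order of the depths of the wells does not decide the output of the algorithm. The next theorem describes which outputs are possible.

Call $S$ *connected* if the graph of its non-zero entries is connected. Let $\mathcal D$ be a set of connected coupling matrices, of arbitrary sizes, that is invariant under $S\mapsto\Pi S\Pi^T$ for all signed permutation matrices $\Pi$. A *rule* on $\mathcal D$ assigns to each $S\in\mathcal D$ a non-empty set $\Phi(S)\subset\{-1,1\}^n$. We require that $\mathcal D$ be a countable union of compact sets on each of which $\Phi$ is constant. This is automatic if the matrices in $\mathcal D$ have rational entries.

**Theorem 1.2.** *Let $\beta,c>0$. For a rule $\Phi$ on $\mathcal D$ the following are equivalent.*

i) *$\Phi(\Pi S\Pi^T)=\Pi\,\Phi(S)$ for all $S\in\mathcal D$ and all signed permutation matrices $\Pi$.*

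ii) *There is a pump satisfying (1.3) such that, for every $S\in\mathcal D$, almost every orbit is captured, and $\mathcal B(S,v)$ has positive measure exactly when $v\in\Phi(S)$.*

The gradient flow of the same potential is the model of the CIM considered in [14]:

$$\dot x=a(t)x-x^3+Sx. \tag{1.4}$$

Unequal amplitudes are known to mislead this flow [6, 12]. The remedies in [2, 12] drive different spins differently. We show that no common pump is a remedy, even one adapted to the instance and to the orbit.

**Theorem 1.3.** *There are a $6\times6$ coupling matrix with integer entries and a non-empty open cone $\mathcal C\subset\mathbf R^6$ with the following property. For every continuous function $a$ and every solution of (1.4) with $x(0)\in\mathcal C$, the vector $\operatorname{sgn}x(t)$ is not a minimizer of $E$ at any time $t\ge0$.*

To prove Theorem 1.2, we interrupt the linear pump on a sparse sequence of time windows. At the start of a window most orbits perform small oscillations in some well. By Liouville's theorem these oscillations differ from spin to spin, so they can serve as names. A small ripple of the pump makes the spins exchange their names and couplings without leaving the well. It then amplifies the oscillation of exactly those spins that have to change sign, and carries them over the barrier.

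Several ideas come from other areas. Steering a family of systems by one input is the subject of ensemble control [1, 13], and Lloyd [16] proposed computing by global pulses. Section 4.1 uses the saturation method of Jurdjevic and Kupka [10]. It is a classical counterpart of the observation of Lloyd and Braunstein [17] that quadratic Hamiltonians and a Kerr term generate all polynomial Hamiltonians. Designing the input from a prescribed trajectory is familiar from shortcuts to adiabaticity [5]. Random names are a standard device in distributed computing [9].

To our knowledge, Theorem 1.1 is the first theorem on convergence of the deterministic SB algorithm to a minimizer for all instances. It gives no bound on the capture time and no efficient algorithm, since each window encodes a large finite table. Our pump is also not monotone, and we do not know whether a monotone one exists.

The paper is organized as follows. Section 2 treats the linear pump. Section 3 describes the effect of small pulses, and Section 4 combines them into a computation. Section 5 proves Theorems 1.1 and 1.2 and discusses the case of $\mathbf R^2$. Section 6 shows that bounded pumps do not suffice and proves Theorem 1.3. A normal form is computed in the Appendix.

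## 2 Orbits under the linear pump

Put $a=\alpha^2-\beta$. The substitution $x(t)\mapsto\lambda x(\lambda t)$ replaces $(a(t),S)$ by $(\lambda^2a(\lambda t),\lambda^2S)$. After this scaling and a shift of time, we may assume that the system is

$$\ddot x=a(t)x-x^3+Sx,\qquad t\ge t_0, \tag{2.1}$$

and that the linear pump is $a(t)=t$. Solutions are global, by Gronwall's inequality for $1+\frac12|\dot x|^2+\frac14\sum x_i^4$. The flow preserves Lebesgue measure.

Throughout, $\mathcal K$ denotes a compact set of coupling matrices, in which finitely many sizes may occur. For $v\in\{-1,1\}^n$ and $t>0$ let

$$d_v(t)=|t^{-1/2}x(t)-v|+t^{-1}|\dot x(t)|.$$

Where $a(t)=t$, the variables $u=t^{-1/2}x$ and $\tau=\frac23t^{3/2}$ turn (2.1) into

$$u''+\frac{u'}\tau+\nabla V_\tau(u)=0,\qquad V_\tau(u)=\frac14\sum_i(u_i^2-1)^2-\frac12u^TBu,\qquad B=\frac St+\frac{I}{9\tau^2}. \tag{2.2}$$

The $j$-th derivative of $B$ in $\tau$ is $O(\tau^{-2/3-j})$. Moreover $\dot x/t=u'+u/(3\tau)$, and $dx\,d\dot x=(3\tau/2)^n\,du\,du'$. Equations with vanishing friction are studied in [4], whose energy method we adapt.

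**Lemma 2.1.** *There are $\delta_0\in(0,1)$ and $C_0,t_*\ge1$, depending on $\mathcal K$, with the following property. If $S\in\mathcal K$, $t\ge t_1\ge t_*$, the pump is linear on $[t_1,t]$, and $d_v(t_1)\le\delta_0$, then*

$$d_v(t)\le C_0\big(d_v(t_1)+t_1^{-1}\big)(t_1/t)^{3/4}.$$

*Proof.* By the implicit function theorem, for large $\tau$ the function $V_\tau$ has a critical point $u_*(\tau)$ such that the $j$-th derivative of $u_*-v$ is $O(\tau^{-2/3-j})$ for $j=0,1,2$. Put $w=u-u_*$ and $W(w,\tau)=V_\tau(u_*+w)-V_\tau(u_*)$. Then

$$w''+w'/\tau+\nabla W=g,\qquad g=O(\tau^{-8/3}).$$

For small $|w|$ and large $\tau$ we have $W\asymp|w|^2$, $w\cdot\nabla W=2W+O(|w|^3)$ and $\partial_\tau W=O(\tau^{-5/3}|w|^2)$. Hence

$$F:=\tfrac12|w'|^2+W+\frac{w\cdot w'}{2\tau}\asymp|w|^2+|w'|^2,$$

and

$$\begin{aligned}F'&=-\frac{|w'|^2+w\cdot\nabla W}{2\tau}-\frac{w\cdot w'}{\tau^2}+\partial_\tau W+g\cdot\Big(w'+\frac w{2\tau}\Big)\\&\le-\frac F\tau+C\big(\tau^{-1}F^{3/2}+\tau^{-5/3}F+\tau^{-8/3}F^{1/2}\big).\end{aligned}$$

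The function $\psi=(F+\tau^{-4/3})^{1/2}$ is comparable to $d_v+t^{-1}$. With a new constant $C$, it satisfies $2\tau\psi'\le-\psi(1-C\psi)$. If $\psi$ is initially small, it decreases, so $|w|$ remains small. Also $\tau^{1/2}\psi/(1-C\psi)$ is non-increasing. Since $\tau^{1/2}$ is a constant multiple of $t^{3/4}$, the lemma follows. ∎

**Lemma 2.2.** *If $a(t)=t$ for all large $t$, then for almost every orbit there is $v\in\{-1,1\}^n$ with $d_v(t)\to0$.*

*Proof.* The energy $e=\frac12|u'|^2+V_\tau(u)$ satisfies

$$e'=-|u'|^2/\tau-\tfrac12u^TB'u\le C\tau^{-5/3}(e+C).$$

So $u,u',u'',u'''$ are bounded and $\int^\infty|u'|^2\,d\tau/\tau<\infty$. For large integers $m$ let $I_m=[m,m+(2n+4)\log m]$. Then

$$\sum_m\frac1{m\log m}\int_{I_m}|u'|^2d\tau\le C\int^\infty|u'|^2\frac{d\tau}\tau<\infty .$$

Since $\sum1/(m\log m)=\infty$, we have $\int_{I_m}|u'|^2\to0$ along a subsequence. By the bounds on the derivatives, $u'$ and $u''$ tend to zero uniformly on these intervals. By (2.2), so does $u^3-u$. Along a further subsequence, $(u,u')\to(v,0)$ uniformly on $I_m$ for some $v\in\{-1,0,1\}^n$. If no $v_i$ vanishes, Lemma 2.1 applies.

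Now fix $v$ with a zero coordinate. Use the coordinates $(u_i+u_i',u_i-u_i')$ when $v_i=0$, and $(\sqrt2(u_i-v_i),u_i')$ otherwise. Let $\mathcal U$ be the span of the coordinate directions $u_i+u_i'$ with $v_i=0$. The linearization of $u''=u-u^3$ at $(v,0)$ is the identity on $\mathcal U$. It preserves $\mathcal U^\perp$ and has non-positive symmetric part there.

Fix a small $\delta>0$. Let $N_m$ be the set of orbits that stay within $\delta$ of $(v,0)$ throughout $I_m$. For large $m$, the difference $\Delta=\Delta_1+\Delta_2\in\mathcal U\oplus\mathcal U^\perp$ of two such orbits solves a linear system whose matrix is within $1/8$ of the linearization. Thus $\Gamma=|\Delta_1|^2-|\Delta_2|^2$ satisfies

$$\Gamma'\ge2|\Delta_1|^2-\tfrac14|\Delta|^2\ge\Gamma\qquad\text{whenever }\Gamma\ge0.$$

As $\Gamma$ is bounded on $I_m$, the condition $\Delta_2(m)=0$ forces $|\Delta(m)|\le Cm^{-n-2}$.

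By Fubini's theorem, the states $(u,u')(m)$ of the orbits in $N_m$ have measure $O(m^{-n-2})$. Their initial values therefore have measure $O(m^{-2})$. By the Borel–Cantelli lemma, almost no orbit lies in infinitely many $N_m$. ∎

**Corollary 2.3.** *Suppose that $a(t)=t$ for all large $t$, and let $R,\eta>0$. There are $\rho$ and $T_*$ with the following property. For each $S\in\mathcal K$, all initial values of norm at most $R$, except for a set of measure less than $\eta$, satisfy $d_v(t)\le\rho t^{-3/4}$ for some $v$ and all $t\ge T_*$.*

*Proof.* Choose $t_1\ge t_*$ after which the pump is linear. Let $f_T(S)$ be the measure of the set of initial values of norm at most $R$ such that $d_v(t)\ge\delta_0$ for all $v$ and all $t\in[t_1,T]$. This condition is closed in the initial value and $S$ jointly, so $f_T$ is upper semicontinuous. By Lemma 2.2, $f_T$ decreases to $0$ as $T\to\infty$. By Dini's theorem, $f_{T_*}<\eta$ on $\mathcal K$ for some $T_*$. Lemma 2.1 gives the claim with $\rho=2C_0T_*^{3/4}$. ∎

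## 3 Small pulses near a local minimum point

Fix a large time $T=\varepsilon^{-2}$ and $v\in\{-1,1\}^n$. Let $D=\operatorname{diag}(v)$ and $J=DSD$. From now on we use the variables

$$x=\varepsilon^{-1}Du,\qquad t=T+\varepsilon s,\qquad a=\varepsilon^{-2}b(s),$$

and a prime denotes $d/ds$. Then (2.1) becomes

$$u''=b(s)u-u^3+\varepsilon^2Ju. \tag{3.1}$$

The state of spin $i$ is $Z_i=(u_i-1,\,u_i'/\sqrt2)$. Error terms are uniform for $J\in\mathcal K$.

Fix $\eta\in(0,\frac14)$. A *pulse* is a piecewise smooth function $b:[0,s_1]\to[1-\eta,1+\eta]$. For $\varepsilon=0$ the spins decouple, and a pulse acts on each $Z_i$ by the same area-preserving analytic diffeomorphism $P_b$ of the plane. For a fixed pulse, the coupling changes the solutions by $O(\varepsilon^2)$ on bounded sets.

### 3.1 Loops and transit of one spin

A *loop* is a pulse of the form $b=r^2+r''/r$, where $r$ is smooth, $|r-1|\le\eta$, and $r=1$ near both endpoints. Then $r$ solves $r''=br-r^3$, so $P_b(0)=0$. Concatenations of loops are loops. So is $b\equiv1$ on any interval.

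**Lemma 3.1.** *Every matrix in $SL_2(\mathbf R)$ equals $DP_b(0)$ for some loop $b$.*

*Proof.* These matrices form a semigroup. It contains all rotations, which come from $b\equiv1$.

Take $r=1+\mu\chi$ with $\chi\in C_c^\infty(0,s_1)$ and $\mu$ small. The equation linearized along $r$ is

$$w''+2w=\big(\mu(\chi''-4\chi)+O(\mu^2)\big)w.$$

Consider the solution that starts as $w_0=\sin\sqrt2s$. Since $(w_0w_0')''=-8w_0w_0'$, the quantity $w^2+\frac12w'^2$ changes by

$$\mu\int(\chi''-4\chi)w_0w_0'\,ds+O(\mu^2)=-12\mu\int\chi w_0w_0'\,ds+O(\mu^2).$$

For suitable $\chi$ and small $\mu\ne0$, the matrix $DP_b(0)$ is therefore not a rotation. Its norm is continuous in $\mu$, so it takes every value in some interval $[1,\lambda_0]$ with $\lambda_0>1$.

By the singular value decomposition, the semigroup contains $\operatorname{diag}(\lambda,\lambda^{-1})$ for $\lambda\in[1,\lambda_0]$, and hence for all $\lambda\ge1$. These matrices and the rotations give all of $SL_2(\mathbf R)$. ∎

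The equation $u''=u-u^3$ has energy $h=\frac12u'^2+\frac14u^4-\frac12u^2$. Its non-constant periodic orbits form three families, each parametrized by $h$. The families $\Sigma_\pm$ have $h<0$ and $\pm u>0$, and the family $\Sigma_0$ has $h>0$.

**Lemma 3.2.** *Given a point on an orbit of $\Sigma_+$ and a point on an orbit of $\Sigma_-$, there is a loop that sends the first to the second.*

*Proof.* Let $Y$ be any non-equilibrium point, and let $u$ be the solution of $u''=u-u^3$ starting at $Y$. The function $\nu=u^2$ satisfies $\nu''=4h+4\nu-3\nu^2$. The loop with $r=1+\mu\chi$ has $b=1+\mu(2\chi+\chi'')+O(\mu^2)$. So the derivative of the final energy with respect to $\mu$ at $\mu=0$ is

$$\int(2\chi+\chi'')uu'\,ds=\frac12\int\chi(2\nu'+\nu''')\,ds=6\int\chi(1-u^2)uu'\,ds.$$

Since $u$ is analytic and non-constant, this is non-zero for some $\chi$, however short the loop is. The implicit function theorem gives the following statement.

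$(*)$ Every point sufficiently near $Y$ can be sent by a loop to a point near $Y$ with any prescribed energy sufficiently near $h(Y)$.

Waiting with $b\equiv1$ moves a point anywhere along its periodic orbit. Hence, by $(*)$, the classes of mutually reachable orbits in each family are open. Each family is connected, so any point of a family can be sent to any other point of that family.

Finally, $(*)$ at $(u,u')=(\sqrt2,0)$ leads from $\Sigma_+$ to $\Sigma_0$. At $(-\sqrt2,0)$ it leads from $\Sigma_0$ to $\Sigma_-$. ∎

Every loop returns a spin at rest in $u=1$ to its place. So Lemma 3.2 flips suitably excited spins and leaves resting ones alone.

### 3.2 Amplification

By Lemma 3.1, fix a loop $b_0$ such that $P=P_{b_0}$ has $DP(0)=\operatorname{diag}(2,\frac12)$. Poincaré's parametrization of the unstable manifold (see [3]) gives an analytic curve $\Psi:\mathbf R\to\mathbf R^2$ with

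$$P(\Psi(q))=\Psi(2q),\qquad\Psi(q)=(q,0)+O(q^2).$$

**Lemma 3.3.** *Let $\theta\in\{\varepsilon^{3/2},\varepsilon\}$. Start (3.1) at $Z_i=\theta(q_i,p_i)$, with $(q,p)$ in a bounded set. If $\varepsilon$ is small and $2^j\theta\le1$, then after $j$ repetitions of $b_0$,*

$$Z_i=\Psi(2^j\theta q_i)+O(2^{-j}\theta+2^j\varepsilon^2).$$

*Proof.* Put $Y_{i,j}=\Psi(2^j\theta q_i)+(0,2^{-j}\theta p_i)$, which is $O(2^j\theta)$. On a ball of radius $O(2^j\theta)$ about the origin we have $DP=DP(0)+O(2^j\theta)$. Therefore

$$P(Y_{i,j})-Y_{i,j+1}=O(2^j\theta\cdot2^{-j}\theta)=O(\varepsilon^2).$$

Let $e_j=\max_i|Z_i-Y_{i,j}|$ after $j$ repetitions, so that $e_0=0$. As long as $e_j\le2^j\theta\le1$,

$$e_{j+1}\le2(1+C2^j\theta)e_j+C\varepsilon^2.$$

The product of the factors $1+C2^j\theta$ is bounded. Hence $e_j\le C'2^j\varepsilon^2$. For small $\varepsilon$ this is less than $2^j\theta$, which closes the induction. ∎

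### 3.3 Gates

We now work at the scale $Z=\varepsilon z$, where $z=(q,p)\in\mathbf R^{2n}$. Write $\mathbf 1=(1,\dots,1)^T$ and define

$$M=3\operatorname{diag}(J\mathbf 1)-J,\qquad K(z;J)=\frac18\big(q^TMq+p^TMp\big)-\frac3{16}\sum_i(q_i^2+p_i^2)^2. \tag{3.2}$$

Let $\phi_H^t$ denote the flow of $\dot q=\partial_pH$, $\dot p=-\partial_qH$. The flow $\phi_K^t$ preserves $|z|$, so it is complete.

A *gate* is a map of one of two kinds:

- an area-preserving affine map of the plane with determinant $1$, applied to every $(q_i,p_i)$;
- a map $\phi_K^t$ with $t\ge0$.

A *word* is a finite composition of gates. One word defines a continuous map $G(z;J)$ for all sizes $n$ at once.

**Lemma 3.4.** *For every word $G$ and all small $\varepsilon$ there is a pulse of length $O(\varepsilon^{-2})$, independent of $n$, $J$ and $z$, under which (3.1) takes $\varepsilon z$ to $\varepsilon G(z;J)+o(\varepsilon)$. During this pulse $|u_i-1|\le\eta+o(1)$. Both estimates are uniform for bounded $z$ and $J\in\mathcal K$.*

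*Proof.* It suffices to treat a single gate. Linear gates are given by Lemma 3.1.

For a translation, take $b=1+\varepsilon f$ on $[0,\sqrt2\pi]$, with $f=f_1\cos\sqrt2s+f_2\sin\sqrt2s$. Then $q_i''+2q_i=f+O(\varepsilon)$. So each $(q_i,p_i)$ is translated by $\frac\pi2(-f_2,f_1)+O(\varepsilon)$.

For $\phi_K^t$, take $b\equiv1$ and apply Lemma A.1 of the Appendix. ∎

## 4 Computation inside a well

### 4.1 Shears

A *limit of words* is a map that words approximate uniformly for bounded $z$ and $J\in\mathcal K$. Such maps are closed under composition.

**Lemma 4.1.** *For every continuous $f:\mathbf R\to\mathbf R$ and every $t\ge0$, the map*

$$(q,p)\mapsto(q,\ p+f(q)-tMq)$$

*is a limit of words.*

*Proof.* Consider Hamiltonians $H(z;J)$ that are polynomial in $z$, with coefficients continuous on $\mathcal K$. Call $H$ *admissible* if, for every $t\ge0$, words approximate $\phi_H^t$ uniformly on each compact set of pairs $(z,J)$ on which the flow exists up to time $t$. Admissibility is preserved by three operations.

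- Positive multiples and sums. This follows from the product formula $(\phi_{H_1}^{t/N}\phi_{H_2}^{t/N})^N\to\phi_{H_1+H_2}^t$, applied in a compact neighbourhood of the trajectories.
- Limits with bounded degree and uniformly convergent coefficients. This follows from continuous dependence.
- The substitution $H\mapsto H\circ G$, where $G$ and $G^{-1}$ are polynomial symplectic maps and limits of words. Indeed, $\phi_{H\circ G}^t=G^{-1}\phi_H^tG$.

For a polynomial $g$ in two variables, write $[g]=\sum_ig(q_i,p_i)$. If $\deg g\le2$, then $[g]$ is admissible, since its flow consists of gates. Also $K_\lambda(q,p)=K(\lambda q,p/\lambda)$ is admissible. As $\lambda\to\infty$ we have $\lambda^{-4}K_\lambda\to-\frac3{16}[q^4]$, so $-[q^4]$ is admissible.

Translating $q$ by $c$ and adding a quadratic polynomial, we find that $-[q^4]-4c[q^3]$ is admissible. Divide by $4|c|$ and let $c\to\pm\infty$. This shows that $\pm[q^3]$ are admissible.

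Suppose that $[g(q)]$ is admissible for all $g$ of degree at most $d$, where $d\ge3$. Then the shears $p\mapsto p+cq^{d-1}$ are limits of words for all real $c$. Hence $\pm c^{-2}[(p+cq^{d-1})^2]$ are admissible, and so are their limits $\pm[q^{2d-2}]$. The translates of $q^{2d-2}$ span all polynomials of degree at most $2d-2$, and $2d-2>d$. By induction, $[g(q)]$ is admissible for every polynomial $g$.

Finally,

$$\lambda^{-2}\Big(K_\lambda+\frac3{16}\lambda^4[q^4]\Big)\to\frac18q^TMq,$$

so $q^TMq$ is admissible. The flows of $[g(q)]$ and $q^TMq$ give the lemma for polynomial $f$. The Weierstrass theorem gives it for continuous $f$. ∎

### 4.2 Selection of a spin configuration

Let $X$ be a compact set of pairs $(\xi,J)$, where $J\in\mathcal K$ and $\xi\in\mathbf R^n$ has the matching size. A map $F(\xi,J)\in\mathbf R^n$ on $X$ is *computable* if it is a uniform limit of $q$-components of $G((\xi,0);J)$, with $G$ a word. The map $F=\xi$ is computable, and so is any uniform limit of computable maps.

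A *labelling* is a locally constant map $\ell=(\ell_1,\dots,\ell_n)$ on $X$ whose coordinates take values in a finite set $\Lambda$. It is *computable* if $\iota(\ell)$ is computable for some injection $\iota:\Lambda\to\mathbf R$. By i) below, $\iota(\ell)$ is then computable for every map $\iota:\Lambda\to\mathbf R$.

**Lemma 4.2.**

i) *If $F$ is computable, $f$ is continuous and $t\ge0$, then $f(F)-tMF$ is computable.*

ii) *Let $\ell$ be a computable labelling, let $g:\Lambda\to\mathbf R$, and put $y=-Mg(\ell)$. For each $\lambda\in\Lambda$ let $Q^\lambda:\mathbf R\to\mathbf Z$ be a step function. Suppose that, on $X$, the number $y_i$ is never a point of discontinuity of $Q^{\ell_i}$. Then $\ell_i'=(\ell_i,Q^{\ell_i}(y_i))$ is a computable labelling.*

*Proof.* i) Take a word whose output $(q,p)$ has $q$ uniformly close to $F$. Its component $p$ is bounded on $X$. By Lemma 4.1 we may follow it, up to an arbitrarily small error, by the shear $p\mapsto p+L(f(q)-tMq)$. Then apply the gate $(q,p)\mapsto(p/L,-Lq)$. The new first component is $f(q)-tMq+p/L$. Let $L\to\infty$.

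ii) If $g$ is injective, then i) with $F=g(\ell)$ and $t=1$ shows that $\iota(\ell)+y$ is computable for every $\iota$. By approximation, the same holds for every $g$.

Choose the values of $\iota$ more than $1+2\max_{X,i}|y_i|$ apart. Then $\ell_i'$ is a function of the single number $\iota(\ell_i)+y_i$. This function is locally constant on the compact set of values that the number takes. Compose it with an injection into $\mathbf R$, extend continuously, and apply i) with $t=0$. ∎

From now on $\Phi$ is a rule satisfying i) of Theorem 1.2. We call a compact set $\mathcal K\subset\mathcal D$ *regular* if it is invariant under signed permutations and $\Phi$ is locally constant on it.

**Proposition 4.3.** *Let $\mathcal K$ be regular and let $\rho,\eta>0$. There are a compact set $X$ and a computable map $\sigma$ on $X$ with the following properties.*

i) *For each $J\in\mathcal K$, the set of $(\xi,\zeta)\in\mathbf R^{2n}$ with $|(\xi,\zeta)|\le\rho$ and $(\xi,J)\notin X$ has measure less than $\eta$.*

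ii) *$\sigma(\xi,J)\in\Phi(J)$, and $\sigma(\xi,J)=\mathbf 1$ whenever $\mathbf 1\in\Phi(J)$.*

*Proof.* Let $k$ be the largest size in $\mathcal K$. By compactness there is $\kappa>0$ with two properties:

- for every $J\in\mathcal K$, the pairs $\{i,j\}$ with $|J_{ij}|\ge\kappa$ form a connected graph on all $n$ spins;
- if $J,J'\in\mathcal K$ have the same size and $\max|J_{ij}-J_{ij}'|<\kappa$, then $\Phi(J)=\Phi(J')$.

Choose distinct numbers $\omega_m\in(0,1)$ for $m\in\mathbf Z$, and put $Q_m(y)=\lfloor y/\kappa+\omega_m\rfloor$. Then $Q_m$ vanishes near $0$, and $Q_m(y)\ne0$ for $|y|\ge\kappa$. If $Q_m(y)=Q_m(y')$, then $|y-y'|<\kappa$.

*Step 1: names.* Let $N$ be a large integer, and call $m_i=\lfloor N\xi_i\rfloor$ the *name* of spin $i$. Choose $\gamma>0$ so small that each real number is within $\gamma$ of a jump of at most one $Q_m$ with $|m|\le N\rho+1$. Let $X$ consist of the pairs with $|\xi|\le\rho$ and $J\in\mathcal K$ such that, for all $i$ and all $j\ne i$,

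$$\operatorname{dist}(N\xi_i,\mathbf Z)\ge\frac1N,\qquad m_i\ne m_j,\qquad\operatorname{dist}\big(J_{ij},\text{ jumps of }Q_{m_i}\big)\ge\gamma.$$

This set is compact. For fixed $J$, the third condition excludes at most $n$ names for each spin. So each condition removes a set of measure $O(1/N)$, uniformly in $J$. Hence i) holds for large $N$.

By Lemma 4.2 i) with $F=\xi$ and $t=0$, the names form a computable labelling.

*Step 2: one exchange.* Let $\ell$ be a computable labelling such that $\ell_i$ determines $m_i$. Different spins then have different labels. Fix $\lambda\in\Lambda$, let $g$ be its indicator function, and put $y=-Mg(\ell)$. Suppose $\ell_i\ne\lambda$. Then $y_i=J_{ij}$ if spin $j$ has label $\lambda$, and $y_i=0$ if no spin has that label.

Apply Lemma 4.2 ii), using $Q_{m_i}$ when $\ell_i\ne\lambda$ and the zero function when $\ell_i=\lambda$. The refined label still contains $\ell_i$, so we can do this for every $\lambda\in\Lambda$ in turn. It follows that

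$$\ell_i^+=\Big(\ell_i,\ \big\{(\ell_j,Q_{m_i}(J_{ij})):\ j\ne i,\ Q_{m_i}(J_{ij})\ne0\big\}\Big)$$

is a computable labelling.

*Step 3: decision.* Start from the names and perform $k$ exchanges. After $d+1$ exchanges, the label of spin $i$ contains the name $m_j$ and all non-zero values $Q_{m_j}(J_{jl})$, indexed by $m_l$, for every $j$ within distance $d$ of $i$ in the above graph. So the final label of spin $i$ determines $m_i$ and the *table*

$$\Big(\{m_1,\dots,m_n\},\ \ (m_j,m_l)\mapsto Q_{m_j}(J_{jl})\Big).$$

Reorder the spins by increasing name. Two reordered matrices with the same table lie in $\mathcal K$ and differ by less than $\kappa$ in each entry. So they have the same value of $\Phi$. For each table that occurs, fix one element of this common value, and take $\mathbf 1$ if it is available.

Let $\sigma_i$ be the coordinate of that element at the position of the name $m_i$. It is a function of the final label of spin $i$, so $\sigma$ is computable. Since $\Phi$ commutes with permutations, ii) holds. ∎

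## 5 Transit and capture under the universal pump

### 5.1 One window

**Proposition 5.1.** *Let $\mathcal K$ be regular, let $\rho,\delta>0$, and let $\eta\in(0,\frac14)$. For every sufficiently large $T$ of the form $16^m$, there are $T'\in(T,T+T^{2/3})$ and a smooth function $a$ on $[T,T']$ with the following properties. It equals $t$ near both endpoints, and $|a(t)/t-1|\le2\eta$. For each $S\in\mathcal K$ and each $v$, all states at time $T$ with $d_v(T)\le\rho T^{-3/4}$, except for a set of measure at most $2^{n/2}\eta$, satisfy:*

i) *$d_{v'}(T')<\delta$ for some $v'\in\Phi(S)$;*

ii) *if $v\in\Phi(S)$, then $v'=v$, and $|t^{-1/2}x_i(t)-v_i|<3\eta$ on $[T,T']$ for all $i$.*

*Proof.* Let $k$ be the largest size in $\mathcal K$. We first make the choices that do not depend on $T$.

Take $b_0$ and $\Psi$ from Section 3.2. Choose $q_*>0$ so small that $\Psi(q_*)$ lies on an orbit of $\Sigma_+$. By Lemma 3.2, some loop $b_1$ sends $\Psi(q_*)$ into the region $|u+1|+|u'|<\delta/(2k)$. It fixes $\Psi(0)=0$. By continuity there is $\gamma_0>0$ such that, for an uncoupled spin starting at $\Psi(q)$:

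- if $|q-q_*|\le\gamma_0$, then $b_1$ sends it into $|u+1|+|u'|<\delta/(2k)$;
- if $|q|\le\gamma_0$, then $b_1$ sends it into $|u-1|+|u'|<\delta/(2k)$;
- if $|q|\le\gamma_0$, then it satisfies $|u-1|<2\eta$ throughout either of the loops $b_0$, $b_1$.

Take $X$ and $\sigma$ from Proposition 4.3. By Lemma 4.2 i), there is a word $G$ whose output $(q,p)=G((\xi,0);J)$ satisfies

$$\Big|q_i-q_*\frac{1-\sigma_i}2\Big|\le\gamma_0\qquad\text{on }X. \tag{5.1}$$

Now let $\varepsilon=4^{-m}$. Apply the following pulses in order:

1. $m$ copies of $b_0$;
2. the pulse of Lemma 3.4 for $G$;
3. $2m$ copies of $b_0$;
4. the loop $b_1$.

The total length in $s$ is $O(\varepsilon^{-2})$. Hence $T'-T=O(T^{1/2})$, and $a=Tb$ satisfies $|a/t-1|\le\eta+o(1)$.

A state with $d_v(T)\le\rho T^{-3/4}$ has $Z=\varepsilon^{3/2}(\xi,\zeta)$ with $|(\xi,\zeta)|\le\rho$. In these variables

$$dx\,d\dot x=2^{n/2}\,d\xi\,d\zeta,$$

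with no dependence on $\varepsilon$. Discard the states with $(\xi,J)\notin X$. By Proposition 4.3 i), they have measure at most $2^{n/2}\eta$.

Note that $2^m\varepsilon^{3/2}=\varepsilon$ and $2^{2m}\varepsilon=1$. By Lemmas 3.3 and 3.4, the first three stages act on the remaining states as

$$\varepsilon^{3/2}(\xi,\zeta)\ \mapsto\ \varepsilon(\xi,0)+o(\varepsilon)\ \mapsto\ \varepsilon(q,p)+o(\varepsilon)\ \mapsto\ \big(\Psi(q_i)\big)_i+o(1),$$

uniformly as $m\to\infty$. By (5.1), the fourth stage ends with $|u_i-\sigma_i|+|u_i'|\le\delta/(2k)+o(1)$. Since $T'/T\to1$, statement i) holds with $v'=D\sigma$, which lies in $D\Phi(J)=\Phi(S)$.

Suppose that $v\in\Phi(S)$. Then $\mathbf 1\in\Phi(J)$, so $\sigma=\mathbf 1$ and all $|q_i|\le\gamma_0$. By Lemma 3.3, at the start of each loop in stages 1, 3 and 4, every spin is within $o(1)$ of $\Psi([-\gamma_0,\gamma_0])$. Stage 2 is covered by Lemma 3.4. Thus $|u_i-1|\le2\eta+o(1)$ throughout, and ii) follows.

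Finally, fix a large $m$. The inequalities in i) and ii) are strict, and the retained states and matrices form a compact set. So they persist under small $L^1$ perturbations of $a$. We may therefore take $a$ smooth and equal to $t$ near the endpoints, with $|a/t-1|\le2\eta$. ∎

### 5.2 Construction of the pump

*Proof of Theorem 1.2.* If $x$ solves (1.2) for $S$, then $\Pi x$ solves it for $\Pi S\Pi^T$. Hence ii) implies i).

Assume i). Write $\mathcal D=\bigcup_jC_j$, where each $C_j$ is compact and $\Phi$ is constant on it. Let $\mathcal K_k$ be the union of the sets $\Pi C_j\Pi^T$ with $j\le k$ and size at most $k$. These sets are regular and increase to $\mathcal D$.

We start from $a_0(t)=t$ and $T_0'=1$. We obtain $a_k$ by changing $a_{k-1}$ on one window $[T_k,T_k']$. Let $\delta_0,C_0,t_*$ be the constants of Lemma 2.1 for $\mathcal K_k$, and make the following choices in order.

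1. Choose $t_k\ge\max(t_*,2T_{k-1}')$ so large that, for all $n\le k$ and all $v$, the set of states with $d_v(t_k)\le\delta_0$ has measure at least $k$.
2. Choose $R_k\ge k$, increasing in $k$, so that all initial values leading to these sets under $a_{k-1}$ have norm at most $R_k$, for every $S\in\mathcal K_k$.
3. Apply Corollary 2.3 to $a_{k-1}$, $\mathcal K_k$ and $R_k$, with exceptional measure $2^{-k}$. This gives $\rho$ and $T_*$.
4. Apply Proposition 5.1 with this $\rho$, with $\eta=8^{-k}$, and with $\delta=\min(\delta_0,2^{-k-1}/C_0)$. Take $T_k=T>\max(t_k,T_*,1/\delta)$ so large that $\rho T_k^{-3/4}<1$ and $2C_0(t_k/T_k)^{3/4}<1$.

The limit $a=\lim a_k$ is smooth. It satisfies (1.3), because $|a/t-1|\le2\cdot8^{-k}$ on the $k$-th window, $T_k'-T_k<T_k^{2/3}$, and $T_{k+1}\ge2T_k$. Since $a>0$ on the windows, the corresponding pump is non-negative.

Let $S\in\mathcal K_k$. The flow preserves measure. So the initial values discarded in choices 3 and 4 form a set $\mathcal N_k(S)$ of measure at most

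$$2^{-k}+2^n2^{n/2}8^{-k}\le2^{1-k}.$$

Consider an initial value of norm at most $R_k$ outside $\mathcal N_k(S)$. By Proposition 5.1 and Lemma 2.1, there is $v^k\in\Phi(S)$ with

$$d_{v^k}(t)\le2C_0\delta\le2^{-k}\qquad\text{on }[T_k',T_{k+1}]. \tag{5.2}$$

If moreover $\operatorname{sgn}x(T_k)\in\Phi(S)$, then

$$v^k=\operatorname{sgn}x(T_k),\qquad|t^{-1/2}x_i(t)-v_i^k|<3\cdot8^{-k}\quad\text{on }[T_k,T_k']. \tag{5.3}$$

Fix $S\in\mathcal D$. By the Borel–Cantelli lemma, almost every initial value lies outside $\mathcal N_k(S)$ for all large $k$. For such an orbit and large $k$, (5.2) gives $\operatorname{sgn}x(T_{k+1})=v^k\in\Phi(S)$. Then (5.3) gives $v^{k+1}=v^k$. So $v^k$ is eventually equal to some $v\in\Phi(S)$, and (5.2)–(5.3) show that $t^{-1/2}x(t)\to v$. Thus almost every orbit is captured at an element of $\Phi(S)$.

It remains to show that each $v\in\Phi(S)$ occurs with positive measure. Take $k$ with $S\in\mathcal K_k$. The initial values with $d_v(t_k)\le\delta_0$ have measure at least $k$ and norm at most $R_k$. By Lemma 2.1, they satisfy $\operatorname{sgn}x(T_k)=v$. Those outside $\bigcup_{l\ge k}\mathcal N_l(S)$ are captured at $v$. Hence $\mathcal B(S,v)$ has measure at least $k-2^{2-k}$ for all large $k$, so its measure is infinite. ∎

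*Proof of Theorem 1.1.* Let $\mathcal D$ be the set of all connected coupling matrices, and let $\Phi(S)$ be the set of minimizers of $E$. Connectedness is an open condition. The condition that $\Phi(S)$ equal a given set consists of finitely many linear equations and strict inequalities. So each level set of $\Phi$ is a countable union of compact sets, and $\Phi$ is a rule. It satisfies i) of Theorem 1.2.

This gives a pump that works for all connected $S$. For general $S$, both (1.1) and (1.2) split over the connected components, so the same pump works. The proof for maximizers is identical. ∎

### 5.3 The case of $\mathbf R^2$

Let $S=\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$, whose minimizers are $\pm(1,1)$. In the well of $v$ we have $J_{12}=v_1v_2$. The decision in Proposition 4.3 can be taken as follows: if $J_{12}<0$, the spin with the smaller name flips, and otherwise neither spin flips.

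Some such breaking of symmetry is unavoidable. The subspace $x_1=-x_2$, $\dot x_1=-\dot x_2$ is invariant under every pump, and the signs of an orbit in it never form a minimizer. Hence "almost every" cannot be replaced by "every non-zero" in Theorem 1.1.

## 6 Bounded pumps and coherent Ising machines

### 6.1 Bounded pumps

The capture criterion of [14] concerns pumps with a finite limit. No such pump can capture almost every orbit.

**Proposition 6.1.** *If the pump is bounded, then the initial values for which $\operatorname{sgn}x(t)$ is eventually constant form a set of finite measure.*

*Proof.* We claim that there is $C$, independent of $T$, such that $|x(T)|^4+|\dot x(T)|^2\le C$ whenever $\operatorname{sgn}x$ is constant on $[T,\infty)$.

Otherwise there are such orbits $x^m$ and times $T_m$ with $\lambda_m^4=|x^m(T_m)|^4+|\dot x^m(T_m)|^2\to\infty$. A subsequence of $\lambda_m^{-1}x^m(T_m+s/\lambda_m)$ converges locally uniformly to a non-zero solution of $u''=-u^3$. No coordinate of this solution takes both signs on $[0,\infty)$, which is impossible.

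By Liouville's theorem, the initial values with constant sign on $[T,\infty)$ have measure bounded independently of $T$. These sets increase with $T$, so their union has finite measure. ∎

### 6.2 Coherent Ising machines

*Proof of Theorem 1.3.* Let

$$A=\begin{pmatrix}0&6&6\\6&0&1\\6&1&0\end{pmatrix},\qquad W=\begin{pmatrix}-35&24&24\\24&-15&-16\\24&-16&-15\end{pmatrix},$$

and put

$$S'=\begin{pmatrix}A&0\\0&A\end{pmatrix},\qquad S''=\begin{pmatrix}0&W\\W&0\end{pmatrix},\qquad S=500S'+S''.$$

The vector $\pi=(4,3,3,4,3,3)^T$ satisfies $S'\pi=9\pi$ and $S''\pi=\pi$. The entries of $W$ sum to $-1$. So flipping the last three spins of $\mathbf 1$ lowers $E$ by $2$, and $\mathbf 1$ is not a minimizer.

Put $y_l=x_l/\pi_l$ and

$$\mathcal C=\{x:\ 0<\max_ly_l<2\min_ly_l\}.$$

This cone lies in the positive orthant, so it suffices to show that solutions do not leave it. Suppose that one does. At the first exit time $x\ne0$, since $0$ is a stationary solution. Hence all $y_l>0$. There are $i,j$ with $y_i=\max y=2\min y=2y_j$ and

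$$0\le\frac d{dt}\log\frac{y_i}{y_j}=x_j^2-x_i^2-\Delta_S,\qquad\Delta_S:=\frac{(Sx)_j}{x_j}-\frac{(Sx)_i}{x_i}.$$

The pump has cancelled from this expression. Also $x_i\ge6y_j>4y_j\ge x_j$. We obtain a contradiction by showing that $\Delta_S>0$.

The quantity $\Delta_S$ is invariant under scaling of $x$, so take $y_j=1$ and $y_i=2$. It is then affine in the other four $y_l\in[1,2]$. So we may assume that each of them equals $1$ or $2$. Since $S'\pi=9\pi$,

$$\Delta_{S'}=\sum_lS_{jl}'\frac{\pi_l}{\pi_j}(y_l-1)+\sum_lS_{il}'\frac{\pi_l}{\pi_i}\Big(1-\frac{y_l}2\Big).$$

All terms are non-negative, and the non-zero coefficients are at least $1$. There are two cases.

- If $\Delta_{S'}=0$, then $y=1$ on the block containing $j$ and $y=2$ on the block containing $i$. Hence $\Delta_S=\Delta_{S''}=2-\frac12>0$.
- Otherwise $\Delta_{S'}\ge\frac12$. For every row $r$ we have $\sum_l|S_{rl}''|\pi_l/\pi_r\le71$. Hence $|\Delta_{S''}|\le2\cdot71+71=213$, and $\Delta_S\ge250-213>0$. ∎

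**Remark 6.2.** Take $m$ disjoint copies of this instance, with independent centred Gaussian initial coordinates of a common variance. Each copy starts in $\mathcal C$ with a probability $c_0>0$ that does not depend on the variance. So under any pump, (1.4) displays a minimizer at some time with probability at most $(1-c_0)^m$. On the same instance, with Gaussian initial positions and velocities, the SB algorithm with the pump of Theorem 1.1 succeeds with probability one.

## Appendix A. The normal form

**Lemma A.1.** *Let $t\ge0$, and let $b\equiv1$ on an interval of length $\sqrt2\pi\lfloor t/(2\pi\varepsilon^2)\rfloor$. Then (3.1) takes $Z=\varepsilon z$ to $\varepsilon\phi_K^t(z)+O(\varepsilon^2)$, and $Z=O(\varepsilon)$ throughout. The estimates are uniform for bounded $z$ and $J\in\mathcal K$.*

*Proof.* Equation (3.1) has an equilibrium $u_*=\mathbf 1+\frac12\varepsilon^2J\mathbf 1+O(\varepsilon^4)$. Write $u=u_*+\varepsilon q$ and $p=q'/\sqrt2$. This changes $z$ by $O(\varepsilon)$, and gives

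$$q''=-2q-3\varepsilon q^2-\varepsilon^2(q^3+Mq)+O(\varepsilon^3).$$

In the time $\sqrt2s$ the Hamiltonian is $H_0+\varepsilon H_1+\varepsilon^2H_2+O(\varepsilon^3)$, where

$$H_0=\tfrac12|z|^2,\qquad H_1=\tfrac12[q^3],\qquad H_2=\tfrac18[q^4]+\tfrac14q^TMq.$$

Here $[\,\cdot\,]$ is the sum over spins. All remainders are bounded as stated, together with their derivatives, on bounded sets.

Use the bracket $\{f,g\}=f_q\cdot g_p-f_p\cdot g_q$. The polynomial $\chi=-[\frac12q^2p+\frac13p^3]$ satisfies $\{H_0,\chi\}=-H_1$. Composition with $\phi_\chi^\varepsilon$ removes the term of order $\varepsilon$. The coefficient of $\varepsilon^2$ becomes

$$H_2+\tfrac12\{H_1,\chi\}=\tfrac14q^TMq-\big[\tfrac14q^4+\tfrac34q^2p^2\big].$$

Over the $2\pi$-periodic flow of $H_0$, the averages of $q_iq_j$, $q_i^4$ and $q_i^2p_i^2$ are

$$\tfrac12(q_iq_j+p_ip_j),\qquad\tfrac38(q_i^2+p_i^2)^2,\qquad\tfrac18(q_i^2+p_i^2)^2.$$

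So the average of the coefficient of $\varepsilon^2$ is the function $K$ of (3.2).

A polynomial with zero average equals $-\{H_0,\chi_2\}$ for some polynomial $\chi_2$. A second composition, with $\phi_{\chi_2}^{\varepsilon^2}$, therefore gives $H_0+\varepsilon^2K+O(\varepsilon^3)$. Both changes of variables are within $O(\varepsilon)$ of the identity on bounded sets.

Since $\{H_0,K\}=0$, the vector field in the frame rotating with $H_0$ is $\varepsilon^2$ times that of $K$, up to $O(\varepsilon^3)$. The flow of $K$ preserves $|z|$. Gronwall's inequality gives an error $O(\varepsilon)$ in $z$ over times $O(\varepsilon^{-2})$. At the final time $\sqrt2s=2\pi\lfloor t/(2\pi\varepsilon^2)\rfloor$ the rotation is the identity, and the lemma follows. ∎
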